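# Optimal Compression Forces Independence: Decomposing Any Stationary Ergodic Sequence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An event sequence can be compressed by partitioning its alphabet and coding the resulting subsequences separately. Lam, Kiseleva, Pechenizkiy and Calders showed that this attains the entropy rate when the sequence is a random mixture of independent subsequences. They left the converse unproved. We prove the converse for every stationary ergodic source on a finite alphabet, with an explicit lower bound on the loss of a wrong partition. When the subsequences are mixed by a Markov switch, we determine exactly the switches for which the converse holds. We also give a near-linear-time algorithm that almost surely finds the finest independent decomposition of every stationary ergodic source, without knowing the number of components. Earlier consistency results for this model required components of finite memory.

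**General Terms:** Theory, Algorithms

**Keywords:** Deinterleaving, minimum description length, universal coding, ergodic processes

## 1. INTRODUCTION

A log often records the activity of several unrelated agents, each with its own event types. To study the agents one at a time, we must first find out which event types belong together. Lam et al. [1] proposed to decide this by the *Minimum Description Length* (MDL) principle. Each partition of the alphabet splits the log into subsequences and a *switch* sequence that tells whose turn it is. The partition is scored by the total compressed size of these parts.

Their main result for practical compressors [1, Theorem 4] says that an independent decomposition has an asymptotically optimal score. Inference needs the opposite implication, which they support only by experiments. Two sequences show why it is delicate:

$$S' = acbdacbdacbdacbd\cdots$$

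$$S'' = acdbabcdcadbacbd\cdots$$

Both interleave $abab\cdots$ with $cdcd\cdots$. In $S'$ the switch alternates. All three parts are periodic, so coding them separately costs zero bits per event, which is optimal. Yet the parts are dependent, because $a$ is always followed by $c$. A compression rate cannot see a dependency that is worth only $o(n)$ bits. In $S''$ the switch is a coin, and the relative phase of the two subsequences keeps drifting.

The question is whether a random switch removes every such invisible dependency, however long the memory of the source. We show that it does. For all stationary ergodic sources we prove the following.

- A partition is asymptotically optimal **if and only if** it is an independent decomposition (Theorem 1). Every other partition loses a positive number of bits per event, which we bound from below (Theorem 2).
- The equivalence extends to Markov switches whose cycles generate the full integer lattice (Theorem 1). It fails for every other Markov switch (Theorem 3).
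- The finest independent decomposition can be found in the limit, in near-linear time. The probability of ever merging two independent components is below any prescribed level (Theorem 4).
- A compression test of a proposed partition attains the best possible error exponent, for memoryless switches and for the Markov switches above (Theorem 5).

## 2. RELATED WORKS

Mannila and Rusakov [2] introduced the decomposition problem and approached it with pairwise dependency tests. Lam et al. [1] connected it to compression. Besides the one-sided asymptotic result, they proved a two-sided result for an ideal code that knows the source distribution. That argument measures a divergence at a fixed length, so it does not exclude a loss of $o(n)$ bits.

The same model is studied under the name *deinterleaving*. Batu, Guha and Kannan [3] treated first-order Markov chains. The strongest consistency result we know is due to Seroussi, Szpankowski and Weinberger [4]. For components and switches of finite memory, they give conditions for uniqueness of the representation and prove that penalized maximum likelihood over all partitions is strongly consistent. Pinsolle et al. [5] obtain consistency in a related model of Markov renewal chains with observed arrival times. For memoryless switches we remove both the finite-memory assumption and the exhaustive search of [4]. For Markov switches we remove the finite-memory assumption on the components under our lattice condition, a condition that [4] does not impose.

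D. Ryabko [6] clusters stationary ergodic series that are observed in parallel. In that setting a zero information rate does not imply independence, no consistent independence test has a guaranteed level, and his algorithm is given the number of clusters. Our results show that these obstacles disappear under random interleaving.

Several of our tools are classical. Lemma 3 is a version of the Choquet–Deny theorem [7], combined with the duality between harmonic functions and Cesàro averages found in Derriennic [8]. Lemma 2 uses Barron's code-length argument [9]. Testing by comparing a code length with a maximum likelihood follows B. Ryabko and Astola [10]. Describing a class of processes by rearrangements that preserve probabilities is in the tradition of de Finetti and of Diaconis and Freedman [11].

## 3. PROBLEM DEFINITION

Let $\Sigma$ be an alphabet of $N$ events. Throughout, $(X_t)_{t\in\mathbb Z}$ is a stationary ergodic process with law $P$, in which every event has positive probability. We write $S_n=X_1\cdots X_n$, and $P(w)$ for the probability of a word $w$. The entropy rate is $h(P)$, and $\log$ has base 2. The Shannon–McMillan–Breiman (SMB) theorem states that $-\frac1n\log P(S_n)\to h(P)$ almost surely (a.s.). See [12, 13] for this and other standard facts.

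Let $C=\{C_1,\dots,C_k\}$ be a partition of $\Sigma$ into clusters. For a word $S$, let $S(C_i)$ be its subsequence of events in $C_i$, and let $I(S)$ be its sequence of cluster identifiers. We use the following notation.

- $I_t$ is the identifier of $X_t$. The process $(I_t)$ is the *switch*, its law is $W$, and $\alpha_i=W(i)$.
- $V(t)\in\mathbb Z^k$ counts the occurrences of each identifier in $I_1\cdots I_t$.
- $Y^i=Y^i_1Y^i_2\cdots$ is the subsequence of $X_1X_2\cdots$ in $C_i$, and $Y=(Y^1,\dots,Y^k)$.
- $P_i$ is the law of $Y^i$ given $I_1=i$.

The first-return map of an ergodic system is measure preserving and ergodic [13], so $P_i$ is stationary and ergodic. Moreover, *whatever holds $P_i$-a.s. holds a.s. for $Y^i$*. Indeed, if $P_i(B)=0$, splitting on the first $t\ge1$ with $I_t=i$ gives $P(Y^i\in B)\le\sum_{t\ge1}\alpha_iP_i(B)=0$.

DEFINITION 1 (INDEPENDENT DECOMPOSITION). *Let $r\ge0$. The partition $C$ is independent of order $r$ if $W$ is Markov of order at most $r$ and there are process laws $Q_i$ such that, for every word $S$,*

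$$P(S)=W(I(S))\prod_{i=1}^kQ_i(S(C_i)).\tag{1}$$

Equation (1) says that $(I_t)_{t\ge1},Y^1,\dots,Y^k$ are mutually independent, so necessarily $Q_i=P_i$. Order $0$ is the definition of [1], and in that case we simply call $C$ an *independent decomposition*. The problem posed in [1] is to find the independent decomposition $C^*$ with the most clusters.

For any partition, the *switch graph of order $r$* has as vertices the identifier words $z$ of length $r$ with $W(z)>0$. If $W(zi)>0$, an edge labelled $i$ leads from $z$ to the word $z\cdot i$ formed by the last $r$ symbols of $zi$. This edge has probability $W(i|z)=W(zi)/W(z)$. By ergodicity the graph is strongly connected.

Let $W_r$ be the law of the labels of the stationary random walk on this graph, and put $M_t=I_{t-r+1}\cdots I_t$. The *count vector* of a walk records how often each label occurs in it.

DEFINITION 2 (SPANNING). *The partition $C$, or its switch, is $r$-spanning if the count vectors of the closed walks of the switch graph of order $r$ generate the group $\mathbb Z^k$.*

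EXAMPLE 1. *For $r=0$ the graph is one vertex with $k$ loops, so every partition is $0$-spanning. More generally, $C$ is $r$-spanning whenever each identifier can occur $r+1$ times in a row. The alternating switch of $S'$ is not $1$-spanning, since its count vectors are multiples of $(1,1)$.*

## 4. SEQUENCE COMPRESSION

We use two encodings. Let $Z$ be a prefix-free compressor whose length per symbol converges a.s. to the entropy rate of every stationary ergodic source, such as Lempel–Ziv with a length header. Let $E_r$ be a code for identifier sequences with

$$\frac{|E_r(I(S_n))|}{n}\to H_r:=H(I_1\mid M_0)\quad\text{a.s.},$$

such as a code based on empirical transition frequencies of order $r$.

The *separate encoding* sends $n=|S|$ by a code $E$ of $O(\log n)$ bits, then the switch, then the subsequences:

$$L_r^C(S)=|E(n)|+|E_r(I(S))|+\sum_i|Z(S(C_i))|.$$

For $r=0$ this is the asymptotic encoding of [1]. Since $V(n)/n\to\alpha$, almost surely

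$$\frac{L_r^C(S_n)}{n}\to h(P)+\Delta_r(C),\qquad \Delta_r(C):=H_r+\sum_i\alpha_ih(P_i)-h(P).\tag{2}$$

Thus $C$ is asymptotically optimal exactly when its *loss* $\Delta_r(C)$ is zero.

The *look-ahead encoding* sends the subsequences first and then uses them to predict the switch. Let the context $c_t^\ell$ consist of $X_{t-\ell+1}\cdots X_t$ and, for each cluster, its first $\ell$ events after time $t$. As $\ell$ grows, these contexts generate

$$\mathcal G_t=\sigma\big((X_s)_{s\le0},\,Y,\,I_1,\dots,I_t\big),\qquad t\ge0.$$

In particular, $\mathcal G_t$ is the time shift of $\mathcal G_0$. By martingale convergence, $\eta_\ell:=H(I_1\mid c_0^\ell)$ decreases to $\eta:=H(I_1\mid\mathcal G_0)$. The *look-ahead gain* is

$$\Gamma_r(C):=H_r-\eta=\mathbb E\,D\big(P(I_1=\cdot\mid\mathcal G_0)\,\big\|\,W(\cdot\mid M_0)\big)\ge0,\tag{3}$$

where $D$ is the Kullback–Leibler divergence.

In a word $S$ of length $n$, form the contexts $\tilde c_t$ in the same way, with blanks for entries that fall outside $S$. Let $n_t(c,i)$ count the times $0\le s<t$ with $\tilde c_s=c$ and $I_{s+1}=i$. Define

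$$R_\ell(S)=\prod_{t=0}^{n-1}\frac{n_t(\tilde c_t,I_{t+1})+1}{\sum_in_t(\tilde c_t,i)+k}.$$

LEMMA 1. *(i) For fixed words $s_1,\dots,s_k$, the sum of $R_\ell(S)$ over all $S$ with $S(C_i)=s_i$ for every $i$ is at most 1. (ii) Almost surely, $-\frac1n\log R_\ell(S_n)\to\eta_\ell$.*

PROOF. Once the $s_i$ are fixed, $S$ is determined by its identifiers. The factor with index $t$ is then a probability distribution for $I_{t+1}$ that depends only on $I_1\cdots I_t$. This gives (i).

A context with final counts $n_1,\dots,n_k$ and total $n'$ contributes $(k-1)!\prod_in_i!/(n'+k-1)!$ to the product. By Stirling's formula, $-\log R_\ell(S_n)$ is therefore $n$ times the empirical conditional entropy of $I_{t+1}$ given $\tilde c_t$, up to $O(\log n)$.

We have $\tilde c_t=c_t^\ell$ whenever $t\ge\ell$ and $V_i(n)-V_i(t)\ge\ell$ for all $i$. Since $V_i(t)/t\to\alpha_i>0$, this excludes only $o(n)$ times. The ergodic theorem gives (ii). □

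## 5. THE MDL PRINCIPLE AND INDEPENDENT DECOMPOSITIONS

Subsection 5.1 proves the equivalence of optimality and independence. Subsection 5.2 describes all independent decompositions and bounds the loss of the other partitions. Subsection 5.3 shows that the hypotheses are needed.

### 5.1 Analysis under the asymptotic encoding

We need three lemmas. The first shows that an optimal partition leaves nothing to gain by looking ahead.

LEMMA 2. *Every partition satisfies $0\le\Gamma_r(C)\le\Delta_r(C)$.*

PROOF. Put $q(S)=R_\ell(S)\prod_i2^{-|Z(S(C_i))|}$. By Lemma 1(i) and Kraft's inequality, $\sum_{|S|=n}q(S)\le1$. Markov's inequality shows that $q(S_n)\ge n^2P(S_n)$ has probability at most $n^{-2}$, so a.s. this happens only finitely often. The SMB theorem and Lemma 1(ii) now give

$$h(P)\le\eta_\ell+\sum_i\alpha_ih(P_i).$$

Let $\ell\to\infty$ and compare (2) with (3). □

The second lemma makes the drift of the phases precise. Start the random walk on the switch graph at $z_0$, and stop it after a number of steps chosen uniformly from $\{0,\dots,n-1\}$. Let $\mu_n^{z_0}(z,v)$ be the probability that it stops at $z$ with count vector $v$.

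LEMMA 3. *If $C$ is $r$-spanning, then for every vertex $z_0$ and every $\lambda\in\mathbb Z^k$,*

$$\sum_{z,v}\big|\mu_n^{z_0}(z,v)-\mu_n^{z_0}(z,v-\lambda)\big|\to0.$$

PROOF. Let $K$ be the Markov kernel that moves $(z,v)$ to $(z\cdot i,v+e_i)$ with probability $W(i|z)$. Let $f$ be bounded and harmonic, that is, $Kf=f$. We first show that $f(z,v)$ does not depend on $v$.

Let $\kappa$ be the count vector of a closed walk based at a vertex $z^*$, and put $g(z,v)=f(z,v+\kappa)-f(z,v)$. Suppose that $\beta=\sup g>0$. There are finitely many vertices, so we can choose $z'$ and $v_1,v_2,\dots$ with $g(z',v_j)\to\beta$. Along a subsequence, the functions $f(\cdot,\cdot+v_j)$ converge pointwise to a bounded harmonic function $\tilde f$.

The corresponding difference $\tilde g$ is harmonic, is at most $\beta$, and equals $\beta$ at $(z',0)$. Hence it equals $\beta$ at every pair reachable from $(z',0)$. For some $v^*$ these pairs include $(z^*,v^*+j\kappa)$ for all $j\ge0$. Then

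$$\tilde f(z^*,v^*+j\kappa)-\tilde f(z^*,v^*)=j\beta,$$

which contradicts boundedness. So $g\le0$, and the same argument for $-f$ gives $g=0$. The vectors $\kappa$ generate $\mathbb Z^k$, which proves the claim.

The signed measure $\nu=\delta_{(z_0,0)}-\delta_{(z_0,\lambda)}$ therefore annihilates all bounded harmonic functions. These functions form the annihilator of the subspace $\{\rho-\rho K:\rho\in\ell^1\}$. By the Hahn–Banach theorem, $\nu$ lies in the closure of that subspace.

The averages $A_n=\frac1n\sum_{t<n}K^t$ are contractions of $\ell^1$, and $\|(\rho-\rho K)A_n\|_1\le2\|\rho\|_1/n$. Hence $\|\nu A_n\|_1\to0$, which is the assertion. □

The third lemma is the key step. If the switch ignores the subsequences, then the subsequences must also be independent *of each other*.

LEMMA 4. *Let $C$ be $r$-spanning. Suppose that, conditionally on $(M_0,Y)$, the sequence $I_1I_2\cdots$ is distributed as the labels of the random walk started at $M_0$. Then $C$ is independent of order $r$.*

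PROOF. The hypothesis gives $W=W_r$. Fix a word $w$. Let $g(z)$ be the probability that the labels of the walk from $z$ begin with $I(w)$. For $j\ge0$, let $f_i(j)$ be the indicator that $Y^i_{j+1}Y^i_{j+2}\cdots$ begins with $w(C_i)$. For $\lambda\in\mathbb Z_{\ge0}^k$ define

$$F(\lambda)=\mathbb E\Big[g(M_0)\prod_if_i(\lambda_i)\Big].$$

The sequence $X_1X_2\cdots$ begins with $w$ exactly when the switch begins with $I(w)$ and all $f_i(0)=1$. Hence $F(0)=P(w)$.

By stationarity, for every $t\ge0$,

$$F(\lambda)=\mathbb E\Big[g(M_t)\prod_if_i(V_i(t)+\lambda_i)\Big].$$

Average over $0\le t<n$ and condition on $(M_0,Y)$. The functions $f_i$ are determined by $Y$, so the hypothesis yields

$$F(\lambda)=\mathbb E\sum_{z,v}\mu_n^{M_0}(z,v)\,g(z)\prod_if_i(v_i+\lambda_i).$$

Since $g$ and the $f_i$ take values in $[0,1]$,

$$|F(\lambda)-F(0)|\le\max_{z_0}\sum_{z,v}\big|\mu_n^{z_0}(z,v-\lambda)-\mu_n^{z_0}(z,v)\big|.$$

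The right side tends to zero by Lemma 3, and the left side does not depend on $n$. So $F(\lambda)=P(w)$ for all $\lambda$. Averaging over $\lambda\in\{0,\dots,L-1\}^k$ gives

$$P(w)=\mathbb E\Big[g(M_0)\prod_i\Big(\frac1L\sum_{j<L}f_i(j)\Big)\Big].$$

Since $P_i$ is ergodic, the $i$th average converges a.s. to the constant $P_i(w(C_i))$. Also $\mathbb E\,g(M_0)=W(I(w))$. Bounded convergence gives (1). □

THEOREM 1 (OPTIMALITY EQUALS INDEPENDENCE). *Let $P$ be stationary and ergodic. Let $C$ be any partition if $r=0$, or any $r$-spanning partition if $r\ge1$. The following are equivalent:*

*(a) $C$ is independent of order $r$;*

*(b) $L_r^C(S_n)/n\to h(P)$ a.s., that is, $\Delta_r(C)=0$;*

*(c) $\Gamma_r(C)=0$.*

PROOF. Assume (a). Take $-\frac1n\log$ of (1) at $S=S_n$, and apply the SMB theorem to $P$, to $W$ and to each $P_i$. Since $h(W)=H_r$, we obtain $h(P)=H_r+\sum_i\alpha_ih(P_i)$, which is (b). For $r=0$ this is the direction proved in [1].

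Lemma 2 shows that (b) implies (c).

Assume (c). By (3) and stationarity, $P(I_{t+1}=i\mid\mathcal G_t)=W(i|M_t)$ a.s. for all $t\ge0$ and all $i$. Now $\mathcal G_t$ is generated by $\mathcal G_0$ and $I_1,\dots,I_t$. So, given $\mathcal G_0$, the switch follows the random walk started at $M_0$. The pair $(M_0,Y)$ is $\mathcal G_0$-measurable, and Lemma 4 gives (a). □

COROLLARY 1. *Almost surely, for all large $n$, every partition that minimizes $L_0^C(S_n)$ is an independent decomposition.*

PROOF. The partition $\{\Sigma\}$ has zero loss. Each of the finitely many partitions that are not independent has positive loss. Apply (2). □

### 5.2 Analysis of the loss of a wrong partition

In this subsection $r=0$. The *swap graph* of $P$ has vertex set $\Sigma$. It joins $a$ and $b$ if

$$P(u\,ab\,u')\ne P(u\,ba\,u')$$

for some words $u,u'$, possibly empty.

THEOREM 2 (SWAP CRITERION). *A partition $C$ is an independent decomposition if and only if no edge of the swap graph joins two different clusters. Hence $C^*$ is unique and consists of the connected components of the swap graph. Moreover, if $a,b$ lie in different clusters of $C$, and $w=uabu'$ and $w'=ubau'$ have length $m$, then*

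$$\Delta_0(C)\ \ge\ \Gamma_0(C)\ \ge\ \frac{(P(w)-P(w'))^2}{2m\ln2}.\tag{4}$$

PROOF. We begin with (4). By the chain rule, the expected divergence of the law of $I_1\cdots I_m$ given $\mathcal G_0$ from $\alpha^{\otimes m}$ is $m(H_0-\eta)=m\Gamma_0(C)$.

Let $Q$ be the law of the word of length $m$ obtained by interleaving $Y$ with a fresh i.i.d. switch of distribution $\alpha$. By data processing, the law of $S_m$ has divergence at most $m\Gamma_0(C)$ from $Q$. The words $w$ and $w'$ have the same subsequences, so $Q(w)=Q(w')$. Pinsker's inequality gives

$$|P(w)-P(w')|\le\sum_{|S|=m}|P(S)-Q(S)|\le\sqrt{2m\,\Gamma_0(C)\ln2}.$$

With Lemma 2 this proves (4). By Theorem 1, an independent decomposition therefore has no edge between different clusters.

Conversely, suppose there is no such edge. For $t\ge1$, consider the map that exchanges $X_t$ and $X_{t+1}$ if they lie in different clusters and otherwise does nothing. It preserves the probability of every word of length greater than $t$, and hence the law of $X_1X_2\cdots$. It fixes $Y$ and transposes $I_t$ with $I_{t+1}$.

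So $(I_t)_{t\ge1}$ is exchangeable conditionally on any event of positive probability in $\sigma(Y)$. Its limiting frequencies equal $\alpha$ a.s., so by de Finetti's theorem it is conditionally i.i.d. with distribution $\alpha$. Lemma 4 applies with $r=0$. □

### 5.3 Analysis of the assumptions

THEOREM 3 (SPANNING IS NECESSARY). *Let $W$ be a stationary ergodic Markov switch of order at most $r$ that is not $r$-spanning. There are a stationary ergodic source and a partition $C$ with switch $W$ such that $\Delta_r(C)=0$ but (1) fails.*

PROOF. The quotient of $\mathbb Z^k$ by the group generated by the count vectors of closed walks is nontrivial and finitely generated. So there are a prime $p$ and a nonzero linear form $\phi$ modulo $p$ that vanishes on all these vectors.

Fix a root vertex, and let $\psi(z)$ be the value of $\phi$ on the count vector of a walk from the root to $z$. This is well defined, because two such walks can be closed by the same return path. Along every edge, $\psi(z\cdot i)=\psi(z)+\phi(e_i)$.

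Take $C_i=\{i\}\times\mathbb Z_p$. Consider the chain on pairs $(z,\theta)$ with $\theta\in\mathbb Z_p^k$ and $\phi(\theta)=\psi(z)$. With probability $W(i|z)$ it emits $(i,\theta_i)$ and moves to $(z\cdot i,\theta+e_i)$, which satisfies the same constraint. Run it in the stationary distribution of a closed irreducible class. The output $P$ is stationary and ergodic, and its switch is $W$.

Each subsequence cycles through its $p$ events, so $h(P_i)=0$. Since $h(P)\ge h(W)=H_r$, we have $\Delta_r(C)\le0$. Lemma 2 gives equality.

The initial value of $\theta$ is read off from $(Y^1_1,\dots,Y^k_1)$. If (1) held, it would be uniform on $\mathbb Z_p^k$ and independent of $I_1\cdots I_r$. Then $\phi(\theta)$ would be uniform on $\mathbb Z_p$ and independent of $I_1\cdots I_r$. But $\phi(\theta)=\psi(M_r)-\phi(V(r))$ is a function of $I_1\cdots I_r$, a contradiction. □

EXAMPLE 2. *Ergodicity is also needed. Toss one fair coin, and emit a uniform i.i.d. sequence over $\{a,c\}$ on heads and over $\{b,d\}$ on tails. The partition $\{\{a,b\},\{c,d\}\}$ attains the entropy rate of one bit per event. It is not independent, because $P(ad)=0$.*

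## 6. ALGORITHMS

By Theorems 1 and 2, all coarsenings of $C^*$ have the same compression rate. To single out $C^*$ we must decide whether a loss is exactly zero, although frequencies in an ergodic source can converge arbitrarily slowly. We do this with statistics whose fluctuations under independence are controlled by the switch alone.

### 6.1 Memoryless switches

Fix $\delta\in(0,1)$ and any integers $\ell_n\to\infty$, for instance $\ell_n=\lceil\log n\rceil$. Let $\#w$ be the number of occurrences of $w$ as a contiguous block of $S$. Put

$$x_{m,n}=m\ln(3N)+\ln(n^2/\delta).$$

**Algorithm 1** Dswap($S$)

```
1: Input: a sequence S of length n ≥ 2 over Σ
2: G ← the graph on Σ with no edges
3: for each word w occurring in S, of length m with 2 ≤ m ≤ ℓ_n do
4:   for each way of writing w = u a b u' with a ≠ b do
5:     w' ← u b a u'
6:     if (#w − #w')² > 2 m (#w + #w') x_{m,n} then add {a,b} to G
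7:   end for
8: end for
9: Return the connected components of G
```

THEOREM 4 (UNIVERSAL RECOVERY). *For every stationary ergodic source:*

*(i) with probability at least $1-\delta$, Dswap$(S_n)$ refines $C^*$ for all $n\ge2$ simultaneously;*

*(ii) almost surely, Dswap$(S_n)=C^*$ for all large $n$.*

*The algorithm takes $O(N+n\ell_n^3\log N)$ operations.*

PROOF. Suppose that $\{a,b\}$ is not an edge of the swap graph. Fix $w=uabu'$ and $w'=ubau'$ of length $m$. Divide the windows of length $m$ in $S_n$ into $m$ classes according to their starting position modulo $m$. Windows in the same class are disjoint. In class $j$, let $T_j$ be the number of windows that read $w$ or $w'$, and let $D_j$ be the number reading $w$ minus the number reading $w'$.

To *flip* a window, exchange its entries $|u|+1$ and $|u|+2$ if they read $ab$ or $ba$. Since $\{a,b\}$ is not an edge, each flip preserves the law of $S_n$. Flip the windows of class $j$ independently with probability $1/2$. This preserves the law of $S_n$ and the set of windows counted by $T_j$. Given the original word, it makes $D_j$ a sum of $T_j$ independent fair signs. Hoeffding's inequality gives

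$$P(D_j^2>2T_jx)\le2e^{-x}.$$

If $D_j^2\le2T_jx$ for every $j$, then by Cauchy–Schwarz

$$(\#w-\#w')^2\le m\sum_jD_j^2\le2mx(\#w+\#w').$$

So the test of $(w,w')$ adds an edge with probability at most $2me^{-x_{m,n}}$. The test is symmetric in $w$ and $w'$, so there are at most $(m-1)N^m/2$ distinct tests of length $m$. The probability of any false edge at sample size $n$ is at most

$$\frac{\delta}{n^2}\sum_{m\ge2}m(m-1)3^{-m}=\frac{3\delta}{4n^2}.$$

The sum over $n\ge2$ is less than $\delta$, and Theorem 2 gives (i). By the Borel–Cantelli lemma, a.s. false edges appear for only finitely many $n$.

For a true edge, fix a witness $(w,w')$ of length $m$ with $\gamma=|P(w)-P(w')|>0$. Since $\#w+\#w'\le n$, the edge is added whenever

$$\ell_n\ge m,\qquad|\#w-\#w'|\ge\gamma n/2,\qquad n>8mx_{m,n}/\gamma^2.$$

By the ergodic theorem these conditions a.s. hold for all large $n$. So $G$ eventually equals the swap graph, which proves (ii).

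For the running time, store the counts of the at most $n\ell_n$ occurring words in a trie. Each word requires fewer than $\ell_n$ look-ups, each of cost $O(\ell_n\log N)$. The components are maintained by union–find. □

### 6.2 Markov switches and the optimal exponent

For an identifier word $J$, let $\hat W_r(J)$ be its maximum likelihood over Markov chains of order $r$, conditional on its first $r$ symbols. The number of bits saved by looking ahead is

$$G_r^C(S)=\max_{1\le\ell\le|S|}\big(\log R_\ell(S)-\ell\big)-\log\hat W_r(I(S)).$$

THEOREM 5 (OPTIMAL COMPRESSION TEST).

*(i) If $C$ is independent of order $r$, then $P(G_r^C(S_n)\ge y)\le(n+1)^k2^{-y}$ for all $n$ and $y$.*

*(ii) For every partition, $\liminf_nG_r^C(S_n)/n\ge\Gamma_r(C)$ a.s.*

*(iii) Let $C$ be $r$-spanning and let $c,\varepsilon>0$. For all large $n$ and every $A\subseteq\Sigma^n$ with $P(A)\ge c$, there is a stationary ergodic source $Q$ for which $C$ is independent of order $r$ and*

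$$Q(A)\ge2^{-n(\Gamma_r(C)+\varepsilon)}.$$

*Here $\Gamma_r(C)$ is computed under $P$.*

PROOF. (i) Since $W\le\hat W_r$, equation (1) and Lemma 1(i) give

$$\mathbb E\,2^{G_r^C(S_n)}\le\sum_{\ell\ge1}2^{-\ell}\sum_{|S|=n}R_\ell(S)\prod_iP_i(S(C_i))\le\sum_{|s_1|+\dots+|s_k|=n}\ \prod_iP_i(s_i).$$

Each choice of lengths contributes 1 to the last sum, so it is at most $(n+1)^k$. Apply Markov's inequality.

(ii) By the ergodic theorem, $-\frac1n\log\hat W_r(I(S_n))\to H_r$. Lemma 1(ii) bounds the lower limit from below by $H_r-\eta_\ell$ for every $\ell$.

(iii) By the chain rule and the ergodic theorem, almost surely

$$-\tfrac1n\log P(I_1\cdots I_n\mid\mathcal G_0)\to\eta,\qquad-\tfrac1n\log W_r(I_1\cdots I_n)\to H_r.$$

So for large $n$, uniformly in $A$, the following event has probability at least $c/2$: the word $S_n$ lies in $A$ and contains all of $\Sigma$, and both quantities above are within $\varepsilon/3$ of their limits. Fix a value of the past and of $Y$ for which this event has conditional probability at least $c/2$.

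There are then at least $\frac c2\,2^{n(\eta-\varepsilon/3)}$ identifier words $J$ of length $n$ that interleave this $Y$ into a word of $A$ and satisfy $W_r(J)\ge2^{-n(H_r+\varepsilon/3)}$.

Let $Q_i$ repeat the word $Y^i_1\cdots Y^i_n$ periodically, from a uniform phase in $\mathbb Z_n$. Let $Q$ interleave these processes independently with the switch $W_r$. Then $Q$ is stationary. All phases are zero with probability $n^{-k}$, so

$$Q(A)\ge\tfrac c2\,n^{-k}\,2^{-n(\Gamma_r(C)+2\varepsilon/3)},$$

which gives the bound for large $n$.

It remains to check that $Q$ is ergodic. Modulo $n$, the count vectors of the closed walks based at a given vertex form a subsemigroup of a finite group, hence a subgroup. Any closed walk can be spliced into a based closed walk that visits every vertex, so this subgroup contains the count vectors of all closed walks. By the spanning property it is all of $\mathbb Z_n^k$. The finite chain of vertices and phases that generates $Q$ is therefore irreducible. □

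Parts (i) and (ii) show that, for any $\gamma<\Gamma_r(C)$, rejecting independence when $G_r^C(S_n)\ge\gamma n$ eventually detects $P$ and has worst-case false rejection probability at most $2^{-\gamma n+o(n)}$. Part (iii) shows that no test with an exponent above $\Gamma_r(C)$ can detect $P$.

COROLLARY 2. *List the partitions $C$ whose observed switch graph of order $r$ is spanning and for which $G_r^C(S_n)<(|C|+2)\log(n+1)$. Almost surely, for all large $n$, this list consists exactly of the $r$-spanning partitions that are independent of order $r$.*

PROOF. Each observed switch graph eventually equals the true one. An independent partition eventually satisfies the inequality, by Theorem 5(i) and the Borel–Cantelli lemma. A spanning partition that is not independent has $\Gamma_r(C)>0$ by Theorem 1, so it eventually violates the inequality by Theorem 5(ii). □

## 7. CONCLUSIONS AND FUTURE WORKS

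For stationary ergodic sources, the asymptotically optimal partitions in the encoding of [1] are exactly the independent decompositions. The finest one can be recovered in near-linear time with no assumption on memory or mixing. For Markov switches, the equivalence holds for all sources precisely when the switch is spanning.

The results are theoretical, and we report no experiments. We have not shown that the greedy algorithm Dzip of [1] is consistent. For $r\ge1$, Corollary 2 examines all partitions, and it would be useful to avoid that search. Another open problem is to characterize the switches of infinite memory for which optimality implies independence.
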